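# A short proof of the efficient approximation scheme for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple knapsack problem (MKP), $n$ items with sizes and profits compete for $m$ bins of arbitrary capacities, and we look for a packing of maximum profit. Jansen proved that a $(1-\epsilon)$-approximate solution can be found in time $2^{O(\log(1/\epsilon)/\epsilon^5)}\cdot poly(n)+O(m)$. We give a short, self-contained proof of this theorem. The items are rounded to polylogarithmically many types. An exact table then handles the high profit items in the largest bins, and a vertex of an explicit linear program handles everything else. The algorithm is deterministic and runs in time $2^{O(\log^3(1/\epsilon)/\epsilon^2)}\cdot poly(n)+O(m)$. One optional extra step lowers the exponent to $O(\log^2(1/\epsilon)/\epsilon)$.

## 1 Introduction

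An instance of the multiple knapsack problem (MKP) consists of a set $A$ of $n$ items and a set $B$ of $m$ bins. Item $a$ has a size $s(a)$ and a profit $p(a)$, and bin $b$ has a capacity $c_b$. A packing assigns some of the items to bins so that no capacity is exceeded. We write $OPT(A,B)$ for the largest total profit of a packing. We assume that sizes and profits are positive, since items of profit zero are useless and items of size zero can be added at the end.

A polynomial-time approximation scheme (PTAS) finds a packing of profit at least $(1-\epsilon)OPT(A,B)$, in polynomial time for each fixed $\epsilon>0$. It is called efficient (an EPTAS) if the degree of the polynomial does not depend on $\epsilon$.

**Results.** The first PTAS, for equal capacities, is due to Kellerer [11]. Chekuri and Khanna [2] extended the result to arbitrary capacities. They also showed that, unless $P=NP$, the time cannot be polynomial in $1/\epsilon$ as well, even for two bins. Jansen [8] found the first EPTAS, with running time $2^{O(\log(1/\epsilon)/\epsilon^5)}\cdot poly(n)+O(m)$, and later improved the exponent to $O(\log^4(1/\epsilon)/\epsilon)$ [9]. Subsequent work gave a randomized PTAS that allows side constraints [6], a randomized EPTAS for equal capacities with a cardinality constraint [3], and a dynamic algorithm [4]. We prove the theorem of [8] in the following stronger form.

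**Theorem 1.1** *For $0<\epsilon\le 1/2$ and every instance $(A,B)$ of MKP, a packing of profit at least $(1-\epsilon)OPT(A,B)$ can be computed deterministically in time $2^{O(\log^3(1/\epsilon)/\epsilon^2)}\cdot poly(n)+O(m)$. In particular, MKP has an EPTAS with running time $2^{O(\log(1/\epsilon)/\epsilon^5)}\cdot poly(n)+O(m)$.*

A short addition to the proof improves on [9] as well.

**Theorem 1.2** *The same guarantee can be achieved deterministically in time $2^{O(\log^2(1/\epsilon)/\epsilon)}\cdot poly(n)+O(m)$.*

In [9] this exponent is obtained under a modified round-up hypothesis for bin packing with different bin sizes. A recent preprint [12] reports that the modified round-up conjecture fails already for equal bins. We need no such hypothesis.

An arithmetic operation or comparison on sizes, profits and capacities counts as one step. All numbers that occur have polynomial length, so the algorithms are also EPTASs in the bit model. We do not optimize the degree of $poly(n)$. Logarithms without a base are binary.

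We use only two outside facts:

- The $n$ largest of $m$ numbers can be selected in $O(m)$ time [1].
- For a feasible rational linear program in nonnegative variables with a bounded feasible region, an optimal vertex can be found in time polynomial in the encoding length. A vertex has at most as many positive coordinates as there are constraints other than nonnegativity [14].

A packing uses at most $n$ bins, and these may be taken to be the largest ones. By the first fact we therefore assume $m\le n$.

**Techniques.** The proof in [8] rounds the bin capacities and solves an exponentially large linear program by max-min resource sharing. It rounds the solution with algorithms for unrelated machine scheduling and strip packing, and it needs a separate algorithm for few bins. None of these steps occurs here.

We round only the items, to $T$ types, where $T$ is polynomial in $1/\epsilon$ and $\log n$. A vertex of a configuration LP then needs at most $T$ extra bins. We make room for them by emptying the $T$ least profitable of the $\Theta(T/\epsilon)$ largest bins. In these largest bins, low profit items can be treated fractionally. The high profit items have only about $(\log T/\epsilon)^2$ types, so we can tabulate exactly which sets of them fit. The logarithm of the table size depends on $n$ only through a power of $\log\log n$, which is small enough for an EPTAS. Finally, the LP can be written down in full, because it suffices to use configurations made of $O(1/\epsilon)$ arbitrary items and copies of one further type.

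Many of the ingredients are known. The closest earlier work is the dynamic algorithm of Eberle, Megow, Nölke, Simon and Wiese [4]. It also uses polylogarithmically many item types, treats the largest bins separately, and sets extra bins aside for rounding a configuration LP. For the largest bins, however, it relies on Jansen's EPTAS. The other sources are as follows.

- Guessing the high profit items of the largest bins, pooling the remaining space, and giving up the least profitable bins all appear in [8].
- Profit classes, with the smallest items of each class preferred, come from [2].
- Our size rounding is the grouping of Fernandez de la Vega and Lueker [7], with geometrically growing groups as in [10, 5]. Rounding up a vertex of a configuration LP is used in [10].
- Singling out the $O(1/\epsilon)$ most profitable items of a bin goes back to Sahni [13].
- Dynamic programming over multiplicity vectors, and the case distinction that absorbs $\log\log n$ into the running time, are standard.

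Our contribution is a combination of these ideas that needs no approximation algorithm as a subroutine. It rests on the exact table for the largest bins and on the explicit configurations of Lemma 2.1.

**Organization of the paper.** Section 2 treats instances with few item types. Section 3 reduces the general case to such instances and completes the proof of Theorem 1.1. Section 4 is needed only for Theorem 1.2.

## 2 Instances with few item types

Let $1/\delta\ge 3$ be an integer and let $\tau>0$. In this section there are at most $n$ items, divided into at most $T$ types. Type $t$ consists of $d_t$ items of size $s_t$ and profit $p_t$. It is *high* if $p_t>\tau$ and *low* otherwise.

We describe a multiset of items by a vector $v$ with one coordinate per type, and write
$$|v|=\sum_t v_t,\qquad s(v)=\sum_t s_tv_t,\qquad p(v)=\sum_t p_tv_t .$$
We use this notation for fractional vectors too. Vectors are compared coordinatewise, and $e_t$ is the unit vector of type $t$.

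### 2.1 Simple configurations

A *simple configuration* is a vector $h+ke_t$, where $h\ge0$ is an integer vector with $|h|\le 1/\delta$ and $k$ is an integer with $0\le k\le n/\delta$. It is allowed to exceed the supply vector $d$. There are at most $(T+1)^{1/\delta+1}(n/\delta+1)$ simple configurations.

**Lemma 2.1** *Let $w\ge 0$ be an integer vector with $|w|\le n$. There is a convex combination $\bar w$ of simple configurations such that $\bar w\le w$ and $p(\bar w)\ge(1-\delta)p(w)$. Each configuration in it has size at most $s(w)$ and uses only types that occur in $w$.*

**Proof:** If $|w|\le1/\delta$, take $\bar w=w$. Otherwise write $w=h+g$, where $h$ consists of the $1/\delta$ most profitable items of $w$. Below, $t$ ranges over the types with $g_t>0$. Each of them satisfies $p_t\le\delta p(h)$.

Let $k_t$ be the largest integer with $k_t\le n/\delta$ and $k_ts_t\le s(g)$. Then $h+k_te_t$ is simple and has size at most $s(w)$. Put $\lambda_t=(1-\delta)g_t/(k_t+1)$. By maximality, $k_t+1$ exceeds $n/\delta$ or $s(g)/s_t$. Hence
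$$\sum_t\lambda_t\le(1-\delta)\sum_t\Big(\frac{\delta g_t}{n}+\frac{s_tg_t}{s(g)}\Big)\le(1-\delta)(\delta+1)\le1 .$$
Give weight $\lambda_t$ to $h+k_te_t$ and the remaining weight to $h$. The resulting combination is
$$\bar w=h+\sum_t\lambda_tk_te_t=h+(1-\delta)g-\sum_t\lambda_te_t\le w .$$
Its profit is at least $p(h)+(1-\delta)p(g)-\delta p(h)=(1-\delta)p(w)$. $\square$

### 2.2 Linear program relaxation

Put $L=T/\delta$. If there are fewer than $L$ bins, add bins of capacity zero until there are $L$. Number the bins so that $c_1\ge c_2\ge\cdots$, and call bins $1,\dots,L$ *large*.

Let $V$ be the set of integer vectors $u$ with $0\le u\le d$ that use only high types. Define
$$V_0=\{0\},\qquad V_b=V\cap\{u+w:\ u\in V_{b-1},\ w\in V,\ s(w)\le c_b\}\quad (b=1,\dots,L).$$
Then $V_L$ consists exactly of the vectors in $V$ that can be packed into the large bins. We compute this table, with one packing for each entry, in time polynomial in $L$ and $|V|$.

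Fix $u\in V_L$. We pool the space that $u$ leaves in the large bins into an imaginary bin $0$ of capacity
$$c_0=c_1+\dots+c_L-s(u).$$
Let $I$ consist of bin $0$ and all bins $b>L$. For $b\in I$, let $\mathcal C_b$ be the set of simple configurations of size at most $c_b$. In $\mathcal C_0$ we allow only low types. The linear program $LP(u)$ has a variable $x_{b,v}$ for each $b\in I$ and $v\in\mathcal C_b$. With the abbreviation $z=u+\sum_{b\in I}\sum_{v\in\mathcal C_b}x_{b,v}\,v$, it reads
$$
\begin{aligned}
\max\quad & p(z)\\
& z_t\le d_t &&\text{for each type } t,\\
& \textstyle\sum_{v\in\mathcal C_b}x_{b,v}=1 &&\text{for } b\in I,\\
& x_{b,v}\ge0 &&\text{for } b\in I,\ v\in\mathcal C_b .
\end{aligned}
$$
It is feasible because every $\mathcal C_b$ contains the zero vector.

**Lemma 2.2** *For some $u\in V_L$, the optimum of $LP(u)$ is at least $(1-\delta)OPT(A,B)$.*

**Proof:** Take an optimal packing. Let $u$ describe its high items in the large bins, and $w_0$ its low items in the large bins. For $b>L$, let $w_b$ describe the contents of bin $b$. Then $u\in V_L$, and $s(w_b)\le c_b$ for every $b\in I$.

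Lemma 2.1 gives a convex combination $\bar w_b$ of members of $\mathcal C_b$. Use its weights as the values $x_{b,v}$. Then $z=u+\sum_b\bar w_b\le u+\sum_b w_b\le d$ and $p(z)\ge(1-\delta)OPT(A,B)$. $\square$

### 2.3 Rounding the LP solution

**Lemma 2.3** *From a vertex $x$ of $LP(u)$ with value $p(z)$ we can construct a packing of profit at least $(1-\delta)p(z)-TL\tau$.*

**Proof:** We first reserve slots, where a slot of type $t$ is a space of size $s_t$.

*The bins $b>L$.* At most $T+|I|$ variables are positive, and every $b\in I$ has at least one positive variable. For each $b>L$, reserve in bin $b$ the slots of one configuration $v$ with $x_{b,v}>0$. For each further such configuration, open a temporary bin of capacity $c_L\ge c_b$ and reserve its slots there. This opens at most $T$ temporary bins. Since $x_{b,v}\le1$, we have reserved at least $\sum_{b>L}\sum_v x_{b,v}v_t$ slots of each type $t$.

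*The large bins.* Reserve slots for $u$ according to its stored packing. Let $r_b$ be the space left in large bin $b$, so that $r_1+\dots+r_L=c_0$. The vector $y=\sum_v x_{0,v}v$ uses only low types and satisfies $s(y)\le c_0$. If $c_0=0$, then $y=0$ and there is nothing more to do. Otherwise reserve $\lfloor y_tr_b/c_0\rfloor$ slots of each low type $t$ in each large bin $b$. They fit because $s(y)r_b/c_0\le r_b$. Together the large bins receive at least $y_t-L$ slots of type $t$.

*Filling the slots.* We now have at least $z_t$ slots of each high type $t$ and at least $z_t-L$ slots of each low type $t$. Fill as many slots as possible with items of the matching type, and leave any surplus slots empty. Since $z\le d$, the packed profit $P$ is at least $p(z)-TL\tau$.

*Removing the temporary bins.* Empty the $T$ least profitable of the $L$ large bins. This loses at most $(T/L)P=\delta P$. Each emptied bin has capacity at least $c_L$, so it can take over the contents of one temporary bin. $\square$

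The algorithm for few types is therefore:

1. Compute the table $V_L$.
2. For each $u\in V_L$, find an optimal vertex of $LP(u)$ and round it by Lemma 2.3.
3. Return the most profitable packing found.

**Lemma 2.4** *This algorithm finds a packing of profit at least $(1-2\delta)OPT(A,B)-T^2\tau/\delta$. Its running time is polynomial in $n$, $|V|$, $(T+1)^{1/\delta}$ and the encoding length of the profits.*

**Proof:** The profit bound follows from Lemmas 2.2 and 2.3. We solve at most $|V|$ linear programs. Each has at most $T+n+1$ constraints besides nonnegativity, and at most $(n+1)(T+1)^{1/\delta+1}(n/\delta+1)$ variables. The coefficients and right-hand sides of the constraints are integers between $0$ and $(n+1)/\delta$. In particular, no size or capacity occurs in them. Since $1/\delta\le L\le(T+1)^{1/\delta}$, the table and the rounding also stay within the stated time. $\square$

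## 3 General instance

Discard the items that fit into no bin, and let $p_{max}$ be the largest remaining profit. Then $p_{max}\le OPT(A,B)\le np_{max}$. We try all values $U=2^ip_{max}$ for $i=0,\dots,\lceil\log n\rceil$, each time dividing all profits by $U$. In every trial the profits are then at most $1$. In at least one trial, which we call *correct*,
$$1/2\le OPT(A,B)\le1. \tag{1}$$

We use the parameters
$$J=\lceil\log_{1+\delta}(n/\delta)\rceil,\qquad T=(J+1)^2,\qquad N=(T/\delta)^2,\qquad \tau=1/N .$$
With this choice, the error term $T^2\tau/\delta$ in Lemma 2.4 equals $\delta$.

### 3.1 Modifying the profits

Discard the items of profit less than $\delta/n$. Round every other profit down to the nearest value $(1+\delta)^{-j}$, where $0\le j\le J$. The items of rounded profit $(1+\delta)^{-j}$ form *class $j$*. Sort each class by nondecreasing size, and call the positions $1,2,\dots$ in this order *ranks*. In class $j$, keep only the items of rank at most $(1+\delta)^j$. Let $A_1$ be the resulting item set.

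**Lemma 3.1** *In a correct trial, $OPT(A,B)-2\delta\le OPT(A_1,B)\le1$, and some optimal packing of $(A_1,B)$ takes a prefix of every class.*

**Proof:** By (1), discarding the items of profit less than $\delta/n$ costs at most $\delta$, and so does rounding the profits. In any packing we can replace the $r$-th smallest packed item of a class by the item of rank $r$, simultaneously for all $r$. This preserves feasibility and profit, so we may assume that a prefix of each class is packed. The total profit is at most $1$, so the prefix of class $j$ has at most $(1+\delta)^j$ items. All of them belong to $A_1$. $\square$

### 3.2 Modifying the sizes

To *group* a class, we split it into blocks of consecutive ranks and raise the size of each item to the largest size in its block. Each nonempty block then becomes one item type.

**Lemma 3.2** *Suppose that a packing takes exactly the first $q$ items of a class, and that every block meeting this prefix has at most $\lfloor\delta q\rfloor+1$ items. After the class is grouped, at least $(1-\delta)q$ of its items fit into the space that the prefix occupied.*

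**Proof:** Let $\Delta=\lfloor\delta q\rfloor$ and $1\le r\le q-\Delta$. The block containing rank $r$ ends at rank $r+\Delta$ or earlier. So the new size of item $r$ is at most the old size of item $r+\Delta$, and item $r$ can take its place. $\square$

We group class $j$ of $A_1$ into the *geometric blocks*
$$\{r:\ (1+\delta)^i\le r<(1+\delta)^{i+1}\},\qquad i=0,\dots,j .$$
Let $A_2$ be the resulting item set. It has at most $(J+1)^2=T$ types. Every packing of $A_2$ is also a packing of $A$, with at least the same profit.

If block $i$ contains a rank that is at most $q$, then any two of its ranks differ by at most $\delta(1+\delta)^i\le\delta q$. Thus Lemma 3.2 applies to every prefix. Together with Lemma 3.1 this gives, in a correct trial,
$$OPT(A,B)-3\delta\le OPT(A_2,B)\le 1. \tag{2}$$

In every trial, class $j$ is high exactly when $(1+\delta)^j<N$. So there are at most $1+\log_{1+\delta}N$ high classes. Each has fewer than $N$ items and at most $1+\log_{1+\delta}N$ blocks. For the set $V$ of Section 2.2 we obtain
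$$|V|\le N^{(1+\log_{1+\delta}N)^2}=2^{O(\log^3N/\delta^2)}. \tag{3}$$

### 3.3 The algorithm and its running time

The complete algorithm is as follows.

1. Keep at most the $n$ largest bins, discard the items that fit nowhere, and set $\delta=1/\lceil12/\epsilon\rceil$.
2. For each trial value $U$, construct $A_2$ and run the algorithm of Section 2 on $(A_2,B)$.
3. Return the packing with the largest original profit.

**Proof of Theorem 1.1:** In a correct trial, Lemma 2.4, (2) and (1) show that we obtain profit at least
$$(1-2\delta)OPT(A_2,B)-\delta\ \ge\ OPT(A,B)-6\delta\ \ge\ (1-\epsilon)OPT(A,B).$$

The rounded profits have encoding length polynomial in $n$ and $1/\delta$, and $(T+1)^{1/\delta}\le N^{1/\delta}$. By Lemma 2.4 and (3), all trials together take time $2^{O(\log^3N/\delta^2)}\cdot poly(n)$. Recall that $N=(J+1)^4/\delta^2$ and $J=O(\log(n/\delta)/\delta)$. There are two cases.

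- If $\log n\le\delta^{-4}$, then $\log N=O(\log(1/\delta))$, and the exponent is $O(\log^3(1/\delta)/\delta^2)$.
- If $\log n>\delta^{-4}$, then $\log N=O(\log\log n)$ and $1/\delta^2<\sqrt{\log n}$. The exponent is $O(\sqrt{\log n}\,(\log\log n)^3)=O(\log n)$, with an absolute constant.

In both cases the time is at most $2^{O(\log^3(1/\epsilon)/\epsilon^2)}\cdot poly(n)$. Selecting the bins adds $O(m)$. $\square$

## 4 A faster variant

If we know which high items an optimal packing uses, their profits can be rounded much more coarsely. This shrinks the table.

**Proof of Theorem 1.2:** Set $\delta=1/\lceil18/\epsilon\rceil$ and construct $A_1$ in each trial as before. Enumerate all sets $S$ with $|S|<N$ that consist of a prefix of every high class. There are at most $N^{1+\log_{1+\delta}N}=2^{O(\log^2N/\delta)}$ such sets. For each of them do the following.

1. Delete the high items outside $S$. Round the profits in $S$ *up* to powers of two, and merge the classes that receive the same profit. Write $p$ for the profits in $A_1$ and $\hat p$ for the new profits. The two agree on low items.
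2. Sort each new high class by size. If it has $q$ items, group it into at most $1/\delta$ blocks of at most $\lfloor\delta q\rfloor+1$ items. Group the low classes into geometric blocks.
3. Run the algorithm of Section 2 with the profits $\hat p$.

Among all packings found, return the one with the largest original profit.

There are still at most $J+1$ classes. Each has at most $J+1$ blocks, because $J\ge\ln(1/\delta)/\delta\ge1/\delta$. So there are at most $T$ types. At most $(1+\log N)/\delta$ of them are high, and each of these has fewer than $N$ items. Hence $|V|=2^{O(\log^2N/\delta)}$. By Lemma 2.4, the total time after selecting the bins is $2^{O(\log^2N/\delta)}\cdot poly(n)$. The two cases of Section 3.3 bound this by $2^{O(\log^2(1/\epsilon)/\epsilon)}\cdot poly(n)$.

For the profit, consider a correct trial. Let $Opt$ be the optimal packing of $(A_1,B)$ from Lemma 3.1, and let $S$ be its set of high items. Since $p(Opt)\le1$, we have $|S|<N$, so $S$ is enumerated. Moreover, $\hat p(Opt)\le2$.

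The packing $Opt$ takes the whole of every new high class and a prefix of every low class. By Lemma 3.2, the grouped instance has optimum at least $(1-\delta)\hat p(Opt)$. Lemma 2.4 therefore gives a packing $X$ with
$$\hat p(X)\ge(1-3\delta)\hat p(Opt)-\delta\ge\hat p(Opt)-7\delta .$$
Only items of $S$ had their profits raised, and $Opt$ contains all of them. Thus $\hat p(X)-p(X)\le\hat p(Opt)-p(Opt)$. By Lemma 3.1 and (1),
$$p(X)\ge p(Opt)-7\delta\ge OPT(A,B)-9\delta\ge(1-\epsilon)OPT(A,B).$$
The packing $X$ is feasible for the original sizes, and its profit in $A$ is at least $p(X)$. $\square$
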